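\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tk}{{\tilde k}}
\newcommand{\tv}{\tilde v}
\newcommand{\tV}{\tilde V}
\newcommand{\tE}{\tilde E}
\newcommand{\tS}{\tilde S}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\wh}{\widehat w}
\newcommand{\wT}{w^*_{\mathcal T}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{A Dimension Count for Label Alignment Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label alignment regularization adapts a linear predictor to an unlabeled target domain by penalizing its components along the minor directions of the target data. The main theorem of \citet{imani2024} says that the resulting weights lie in the top singular subspace of the target and do not depend on the regularization strength, and it determines when they point along the optimal target weights. We give a simpler proof. The first two conclusions follow from the fact that an injective linear map between spaces of equal finite dimension is onto. The third follows from one substitution in the normal equation. The proof solves no linear system and uses neither of the two hypotheses on the relative position of the source and target singular vectors, which turn out to be redundant.
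\end{abstract}

\section{Introduction}

In unsupervised domain adaptation, a predictor is trained with labels from one distribution and used on another, of which only inputs are available \citep{bendavid2010}. A common remedy for the mismatch is to learn features on which the two domains look alike \citep{ganin2016}, but this can fail when their label distributions differ \citep{zhao2019}.

\citet{imani2024} keep the features fixed and regularize the predictor. Their method rests on the observation that labels tend to vary along the leading singular directions of the data \citep{imani2022}. Its justification is a main theorem in two parts, stated as the two theorems of their Section~4.2. The first part places the learned weights in the top singular subspace of the target, independently of the regularization strength. The second gives a criterion for these weights to be a positive multiple of the optimal target weights. Each part assumes that a matrix of inner products between source and target singular vectors is invertible, and is proved by deriving and solving a linear system with that matrix.

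In this work, we prove both parts without these systems. The matrix of the normal equation sends the top target subspace into the top source subspace, and its action there does not involve the regularization strength. It is invertible and the two subspaces have the same dimension, so it sends one \emph{onto} the other. Label alignment puts the right-hand side of the normal equation in the top source subspace. The solution is therefore in the top target subspace.

Sections~\ref{sec:background} and~\ref{sec:method} recall the setting and the estimator. Section~\ref{sec:theory} works through a planar example and then states the results, whose proofs are in Appendix~\ref{app:proofs}. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:discussion} discusses its scope.

\section{Background: Label Alignment}
\label{sec:background}

This section and the next fix the setting, which is that of \citet{imani2024}.

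\subsection{Notation}

The source data are a feature matrix $\Phi\in\R^{n\times d}$ and labels $y\in\R^n$. Write a singular value decomposition as $\Phi=\sum_{i=1}^d\sigma_iu_iv_i^\top$, with $\sigma_1\ge\dots\ge\sigma_d\ge0$, and put $y_i^U=u_i^\top y$. Fix $1\le k<d$ with $\sigma_k>0$, and let
\[
S=\Phi^\top\Phi,\qquad S_k=\sum_{i\le k}\sigma_i^2v_iv_i^\top,\qquad E=\spn(v_1,\dots,v_k).
\]
Split the orthogonal matrix $V=[v_1\ \cdots\ v_d]$ after its $k$th column as $V=[V_k\ \ V']$, and define $\mu\in\R^k$ by $\mu_i=y_i^U/\sigma_i$. A tilde marks the corresponding object for the target data $(\tilde\Phi,\tilde y)$, where the cutoff is $\tk$. In particular, $\tE=\spn(\tv_1,\dots,\tv_\tk)$.

\subsection{Label Alignment}

The source has the \emph{label alignment property} with rank $k$ if $y_i^U=0$ for $k<i\le d$. We assume this throughout, so that
\begin{equation}\label{eq:rhs}
\Phi^\top y=\sum_{i\le k}\sigma_i^2\mu_i\,v_i\ \in\ E .
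\end{equation}
The target is assumed to have the same property with rank $\tk$. Its least squares solution (of minimum norm, if there are several) is then
\[
\wT=\tV_\tk\,\tilde\mu\ \in\ \tE .
\]

\section{The Label Alignment Estimator}
\label{sec:method}

For a regularization strength $\lambda$, the objective of \citet{imani2024} is
\begin{equation}\label{eq:objective}
\|\Phi w-y\|^2-w^\top(S-S_k)w+\lambda\,w^\top(\tS-\tS_\tk)w .
\end{equation}
This equals $w^\top M_\lambda w-2w^\top\Phi^\top y+\|y\|^2$, where
\[
M_\lambda=S_k+\lambda(\tS-\tS_\tk)=\sum_{i\le k}\sigma_i^2v_iv_i^\top+\lambda\sum_{j>\tk}\ts_j^2\,\tv_j\tv_j^\top .
\]
The normal equation is thus $M_\lambda w=\Phi^\top y$. As at the start of their Section~4, the estimator is defined when $M_\lambda$ is invertible, by
\[
\wh_\lambda=M_\lambda^{-1}\Phi^\top y .
\]
A vector in $\tE$ is orthogonal to every $\tv_j$ with $j>\tk$. Hence
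\begin{equation}\label{eq:restrict}
M_\lambda w=\sum_{i\le k}\sigma_i^2(v_i^\top w)\,v_i\ \in\ E
\qquad\text{for all } w\in\tE \text{ and all }\lambda .
\end{equation}

\section{Label Alignment Regularization as a Bijection}
\label{sec:theory}

We first show the argument in the plane and then state the general results. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{A Planar Example}
\label{sec:example}

Let $d=2$ and $k=\tk=1$, and let the target axes be the source axes rotated by an angle $\theta$ with $\cos\theta\ne0$. This is the geometry of the rotated Gaussian example of \citet{imani2024}. Equations \eqref{eq:rhs} and \eqref{eq:restrict} read
\[
\Phi^\top y=\sigma_1^2\mu_1\,v_1,\qquad M_\lambda\tv_1=\sigma_1^2\cos\theta\;v_1 .
\]
So $M_\lambda$ carries the line $\tE$ onto the line $E$, which contains $\Phi^\top y$. The vector $(\mu_1/\cos\theta)\,\tv_1$ solves the normal equation for every $\lambda$, and we found it without considering a component along $\tv_2$.

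\subsection{General Setting}

In higher dimensions the two lines become two subspaces of equal dimension. This gives the first part of the main theorem.

\begin{restatable}{theorem}{subspace}\label{thm:subspace}
Let $k=\tk$. For every $\lambda$ at which it is defined, $\wh_\lambda$ belongs to $\tE=\spn(\tv_1,\dots,\tv_k)$, and it is the same vector for all such $\lambda$.
\end{restatable}

The original statement also assumes that $V'^\top\tV'$ is invertible. The second part compares the estimator with the optimal target weights.

\begin{restatable}{theorem}{direction}\label{thm:direction}
Whenever $\wh_\lambda$ is defined, and for every $c\in\R$,
\[
\wh_\lambda=c\,\wT\quad\Longleftrightarrow\quad \mu=c\,V_k^\top\wT=c\,V_k^\top\tV_\tk\,\tilde\mu .
\]
\end{restatable}

The original statement is the case $c>0$, under the further assumptions that $k=\tk$ and that both $V'^\top\tV'$ and $V_k^\top\tV_k$ are invertible. Theorems~\ref{thm:subspace} and~\ref{thm:direction} therefore contain the main theorem of \citet{imani2024} in full.

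The remaining two results are not used to prove the theorems. The first explains why the omitted invertibility assumptions are not needed: they hold automatically once the estimator is defined.

\begin{restatable}{proposition}{redundant}\label{prop:redundant}
Let $k=\tk$ and $\lambda\neq0$. Then $V'^\top\tV'$ is invertible if and only if $V_k^\top\tV_k$ is. The matrix $M_\lambda$ is invertible if and only if these two matrices are invertible and $\ts_d>0$.
\end{restatable}

The original proof also needs $\ts_d>0$, at the point where it treats $\diag(\ts_{k+1}^2,\dots,\ts_d^2)$ as invertible. If $\ts_d=0$, the estimator is undefined and minimizers need not lie in $\tE$. For instance, in Section~\ref{sec:example} with $\ts_2=0$ they fill the line $v_1^\top w=\mu_1$, which meets $\tE$ in a single point. Such a point exists in general, by the same dimension count.

\begin{restatable}{corollary}{singular}\label{cor:singular}
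Let $k=\tk$ and let $V'^\top\tV'$ be invertible, with $\ts_d=0$ allowed. For every $\lambda\ge0$, exactly one minimizer of \eqref{eq:objective} over $\R^d$ lies in $\tE$, and it does not depend on $\lambda$.
\end{restatable}

\section{Related Work}
\label{sec:related}

The estimator and the main theorem are due to \citet{imani2024}, and theirs is the only proof written for it that we know of. For the first part, they expand the solution in the target basis and test the normal equation against $v_{k+1},\dots,v_d$. This yields a homogeneous system for the last $d-k$ coordinates. They factor its matrix as $V'^\top\tV'$ times a diagonal matrix, conclude that these coordinates vanish, and substitute back. For the second part, they use the first to obtain a $k\times k$ system, solve it to get $\wh_\lambda=\tV_k(V_k^\top\tV_k)^{-1}\mu$, and compare this with $c\wT$. Our proof has no counterpart of the two systems, the factorization, or the closed form, and its two parts are independent. \citet{zeng2024} extends the method to deep networks by a heuristic splitting of the objective, without reproving the theorem.

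The underlying phenomenon is classical in the theory of side conditions for linear models \citep{plackett1950,scheffe1959}. If the row spaces of $X$ and $H$ are complementary in $\R^d$, then $(X^\top X+H^\top H)^{-1}X^\top y$ is the unique least squares solution $\beta$ with $H\beta=0$. For $\lambda>0$, Theorem~\ref{thm:subspace} can be derived from this by taking $X$ to be the rank-$k$ truncation of $\Phi$ and $H^\top H=\lambda(\tS-\tS_k)$. That route requires proving the classical result, checking that the row spaces are complementary, and showing that $\ker H=\tE$. Our argument uses only the evident inclusion $\tE\subseteq\ker H$. Dimension counts of this kind are standard in the study of rank-additive sums of matrices \citep{marsaglia1974}, and we claim only the application.

Finding a vector in one subspace with prescribed inner products against another is known in sampling theory as consistent reconstruction, and its solution is an oblique projection \citep{unser1994,adcock2013}. By \eqref{eq:rhs}, \eqref{eq:restrict} and Theorem~\ref{thm:subspace}, the estimator solves such a problem when $k=\tk$: it is the vector $w\in\tE$ with $V_k^\top w=\mu$. None of the results cited in this section is used in our proofs.

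\section{Discussion and Limitations}
\label{sec:discussion}

We derived the main theorem on label alignment regularization from the action of $M_\lambda$ on the top target subspace alone. The original proof is already elementary, so the gain lies in fewer steps and fewer stated hypotheses. The argument also shows how little is asked of the penalty. Any symmetric matrix that vanishes on $\tE$ may replace $\tS-\tS_k$, and if the normal equation stays nonsingular, the estimator of Theorem~\ref{thm:subspace} is unchanged.

The assumption $k=\tk$ cannot be removed from Theorem~\ref{thm:subspace}. If $k<\tk$, then \eqref{eq:restrict} makes $M_\lambda$ singular. If $k>\tk$, then $M_\lambda\tE$ is a proper subspace of $E$. Since every vector of $E$ equals $\Phi^\top y$ for some aligned $y$, some aligned labels then give $\wh_\lambda\notin\tE$ whenever $M_\lambda$ is invertible.

Like the original theorem, our results concern exact label alignment and exact minimizers. They do not bound the error caused by approximate alignment or by stopping gradient descent early.

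\appendix

\section{Proofs in Section~\ref{sec:theory}}
\label{app:proofs}

\subsection{The Main Theorem}

\subspace*

\begin{proof}
Let $M_\lambda$ be invertible. By \eqref{eq:restrict} it maps $\tE$ into $E$, and hence onto $E$, since both spaces have dimension $k$. By \eqref{eq:rhs}, some $w\in\tE$ therefore satisfies $M_\lambda w=\Phi^\top y$. By \eqref{eq:restrict} the left side does not change with $\lambda$, so this one vector $w$ equals $\wh_\lambda$ for every $\lambda$ at which $\wh_\lambda$ is defined.
\end{proof}

\direction*

\begin{proof}
The equality $\wh_\lambda=c\wT$ means $\Phi^\top y=cM_\lambda\wT$. Since $\wT\in\tE$, equations \eqref{eq:rhs} and \eqref{eq:restrict} turn this into $\sigma_i^2\mu_i=c\,\sigma_i^2\,v_i^\top\wT$ for all $i\le k$. Divide by $\sigma_i^2>0$.
\end{proof}

\subsection{The Supplementary Results}

\redundant*

\begin{proof}
Let $W=[V_k\ \ \tV']\in\R^{d\times d}$. The matrices $V$ and $\tV$ are orthogonal, and
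\[
V^\top W=\begin{bmatrix}I&V_k^\top\tV'\\0&V'^\top\tV'\end{bmatrix},
\qquad
\tV^\top W=\begin{bmatrix}\tV_k^\top V_k&0\\ \tV'^\top V_k&I\end{bmatrix}.
\]
So each of $V'^\top\tV'$ and $V_k^\top\tV_k$ is invertible exactly when $W$ is. The second claim follows from
\[
M_\lambda=W\diag(\sigma_1^2,\dots,\sigma_k^2,\lambda\ts_{k+1}^2,\dots,\lambda\ts_d^2)\,W^\top .\qedhere
\]
\end{proof}

\singular*

\begin{proof}
For $\lambda\ge0$ the matrix $M_\lambda$ is positive semidefinite, so the minimizers are the solutions of $M_\lambda w=\Phi^\top y$. If $M_\lambda\tV_ka=0$, then $V_k^\top\tV_ka=0$ by \eqref{eq:restrict}, and so $a=0$ by the first claim of Proposition~\ref{prop:redundant}. Thus the map $\tE\to E$ in \eqref{eq:restrict}, which does not depend on $\lambda$, is injective and hence bijective. The required minimizer is the preimage of $\Phi^\top y\in E$ under this map.
\end{proof}

\end{document}
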